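# How much worse than its trees can a random forest be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy a forest can lose by combining its trees. If the trees have average error $\epsilon$, majority voting has error at most $2\epsilon$. For threshold averaging, also called soft voting, the best bound we know of is $4\epsilon(1-\epsilon)$. We determine the exact worst case for every $\epsilon$. The accuracy $A$ of threshold averaging satisfies
$$1-2\epsilon\le(2-\sqrt2)A+(\sqrt2-1)\sqrt A,$$
so its error is at most $\frac{12+4\sqrt2}{7}\epsilon\approx2.52\,\epsilon$. The inequality holds for all forests, and completely random trees on binary attributes approach equality at every $\epsilon$. We also show that majority voting is the only confidence-weighted vote with factor 2, and that threshold averaging can turn an excess error $r$ into about $\sqrt r$. The main bound extends to the generalization error and to differentially-private forests.

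## 1 Introduction

A forest must turn the opinions of its trees into one label. It can count their votes, average their leaf frequencies and apply a threshold, or draw a label from the averaged frequencies. Bojarski, Choromanska, Choromanski and LeCun [1] call these rules majority voting, threshold averaging and probabilistic averaging. They analyze all three for completely random trees through one parameter, the average tree error $\epsilon$. Up to slack parameters, their error bounds are $2\epsilon$, $4\epsilon(1-\epsilon)$ and $2\epsilon(1-\epsilon)$.

Each bound allows the forest to be worse than a typical tree. How much worse can it really be? There are two reasons to expect these bounds to be loose. A leaf reports the true label frequency of its points, so it cannot be confidently wrong about many of them. Moreover, a completely random forest tests independent attributes, so an adversary chooses only the data and cannot coordinate the trees.

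A small example shows that the loss can be substantial. Take 85 positive copies of $111$, three positive copies of $000$, and four negative copies of each of $100$, $010$ and $001$. Each of the three trees of height one has leaves with positive frequencies $85/89$ and $3/11$, and makes 7 errors. Majority voting makes 3. Threshold averaging makes 15, because $\frac13\left(\frac{85}{89}+\frac6{11}\right)>\frac12$.

We answer the question exactly. The first reason is valid, and lowers the factor for threshold averaging from 4 to $(12+4\sqrt2)/7$. The second gives no further improvement at large heights. To show this, we encode points as noisy codewords, so that a path in a completely random tree acts as an erasure channel of our choice. The same construction shows that any dependence of a leaf's vote on its confidence breaks the factor 2.

Section 2 reviews earlier work, and Sections 3 and 4 describe the model and the algorithms. Section 5 states the results, Section 6 evaluates the bounds, and Section 7 concludes. The proofs are in the Supplementary Material.

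## 2 Prior work

Completely random trees were proposed by Fan et al. [2] and made differentially private by Jagannathan et al. [3]. The closest work is [1], from which we take the model and the parameter $\epsilon$. Its bound for threshold averaging combines Jensen's and Markov's inequalities. Busch et al. [4] compare many combination rules for random trees experimentally, and find averaging hard to beat.

The factor 2 for majority voting is classical and is tight for unrestricted ensembles; see [5]. The same argument shows that voting preserves consistency [6]. Stronger bounds need more information, such as correlation or disagreement between the trees [7, 8, 9], or a competence assumption [5]. If the second moment in the C-bound [8] is estimated by Jensen's inequality, it again gives $4\epsilon(1-\epsilon)$ for threshold averaging.

Leaf frequencies are calibrated forecasts, and an average of calibrated forecasts is in general not calibrated [10]. Sharp inequalities are known for the disagreement between such forecasts [11, 12]. Their worst-case aggregation has been studied for squared loss [13, 14], and for a decision maker who optimizes against all consistent outcomes [15]. We know of no earlier sharp bound on the classification error of their average in terms of $\epsilon$.

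Our proofs borrow three ideas. The leaf-by-leaf upper bound is a duality argument of the kind used in Bayesian persuasion [16]. Simulating one channel by another without interaction is the subject of [17, 18], although our setting requires the same string to be sampled at every step. The collision estimate in our simulation is that of the leftover hash lemma [19].

## 3 Preliminaries

### 3.1 Differential privacy

An algorithm is *$\eta$-differentially-private* if adding or removing one data point changes the probability of any set of outputs by a factor of at most $\exp(\eta)$. Suppose that one point changes a vector of counts by at most $k$ in $\ell_1$ norm. Then adding independent Laplace noise of scale $k/\eta$ to each count is $\eta$-differentially-private [20], and so is any function of the result. This noise has mean absolute value $k/\eta$.

### 3.2 The model

Let $(X,Y)$ have distribution $\mathcal D$, with $Y\in\{-1,+1\}$. We identify a dataset with the uniform distribution on a finite multiset.

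A *tree* partitions the points into finitely many leaves. For a leaf $l$, let $\theta_l=\mathbb P(Y=+1\mid X\in l)$. A *forest* is a distribution over trees, and $T$ denotes a tree drawn from it independently of $(X,Y)$. If $l$ is the leaf of $T$ containing $X$, put
$$U=U_T(X)=2\theta_l-1=\mathbb E[Y\mid T,l].$$
A single tree predicts the majority label of the leaf. The *average tree error* $\epsilon$ therefore satisfies
$$1-2\epsilon=\mathbb E|U|.$$
These definitions cover any ensemble of finitely-valued calibrated classifiers, with level sets as leaves.

The *completely random forest* $M$ of height $h$ on $\{0,1\}^m$ consists of complete binary trees with $2^h$ leaves. Every inner node tests an independent, uniformly chosen attribute. Our non-private upper bounds hold for all forests, and all our lower bounds use $M$.

## 4 Algorithms

A *vote* is a bounded odd function $\psi$ on $[-1,1]$ that is positive and continuous on $(0,1]$.

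> **Algorithm 1 (non-private).** Compute $\theta_l$ for every leaf. Label $x$ positive if $\mathbb E_T\,\psi(U_T(x))>0$, and negative otherwise.

Majority voting is $\psi=\operatorname{sgn}$, with tied leaves abstaining. Threshold averaging is $\psi(u)=u$. The *margin* of $(x,y)$ is $y\,\mathbb E_T\psi(U_T(x))$. Our results do not depend on how a zero margin is resolved.

> **Algorithm 2 (private).** Draw $k$ independent trees from $M$. In each leaf, count the training points with each label. Add Laplace noise of scale $k/\eta$ to each count and replace negative results by zero, obtaining $\tilde n_l^\pm$. Classify as in Algorithm 1, using these $k$ trees and the leaf values
> $$\hat U=\frac{\tilde n_l^+-\tilde n_l^-}{\tilde n_l^++\tilde n_l^-},\qquad 0/0:=0.$$

Algorithm 2 differs from the private algorithm of [1] in its treatment of negative counts. Section 5.2 explains why.

## 5 Theoretical results

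Throughout, $c=\sqrt2-1$. For $\epsilon\in[0,\frac12]$, define $F(\epsilon)=1-s^2$, where $s\in[0,1]$ is the unique solution of
$$1-2\epsilon=cs+\sqrt2\,cs^2. \tag{1}$$
Explicitly,
$$F(\epsilon)=\frac{3+\sqrt{1+8\nu}}4-\nu,\qquad \nu=\Big(1+\frac1{\sqrt2}\Big)(1-2\epsilon).$$
The function $F$ is increasing and concave, with $F(0)=0$, $F(\frac12)=1$ and
$$F'(0)=\kappa:=\frac{12+4\sqrt2}{7}=2.5224\ldots$$

The analysis rests on two technical results. The first is an inequality that tolerates inaccurate leaf values.

**Theorem 5.1.** *For any forest and distribution, and any bounded function $\hat U$ of $(T,X)$,*
$$\mathbb P\big(Y\,\mathbb E_T\hat U\le0\big)\le F(\epsilon)+6\,\mathbb E|\hat U-U|.$$

The second says that completely random trees can imitate an erasure channel. An *erasure model* has finitely many types $i$. Each has a probability mass $\mu_i$, a label $y_i$, a bit $b_i$ and a number $q_i\in[0,1]$. A type $I$ is drawn from $\mu$. It emits the signal $\Sigma=b_I$ with probability $q_I$, and the erasure $\Sigma=*$ otherwise.

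Let $u(\sigma)=\mathbb E[y_I\mid\Sigma=\sigma]$, with $u(\sigma)=1$ for signals of probability zero. The margin of type $i$ is
$$\gamma_i=y_i\big[q_i\psi(u(b_i))+(1-q_i)\psi(u(*))\big].$$

**Theorem 5.2.** *Fix a vote and an erasure model in which $u$ is never zero. For every $h$ there is a dataset with binary attributes, whose points are divided into types with labels $y_i$, such that the following hold for the completely random forest of height $h$ as $h\to\infty$:*

1. *the fraction of points of type $i$ tends to $\mu_i$;*
2. *$\mathbb E|U|\to\mathbb E|u(\Sigma)|$;*
3. *the mean absolute difference between the margin of a point and the margin of its type tends to zero.*

### 5.1 Non-differentially-private setting

Our main result identifies $F$ as the worst case.

**Theorem 5.3.**

*(a) For every forest and distribution, threshold averaging has error at most $F(\epsilon)\le\kappa\epsilon$.*

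*(b) Let $0<\epsilon<\frac12$ and $\delta>0$. There are $h_0$ and $k_0$ such that, for every $h\ge h_0$, some dataset has the following properties. The completely random forest of height $h$ has average tree error within $\delta$ of $\epsilon$, and its threshold averaging error is at least $F(\epsilon)-\delta$. The same lower bound holds for the expected error of $k$ independently drawn trees, for every $k\ge k_0$.*

In particular, taking $\epsilon$ close to $\frac12$, a completely random forest can misclassify 99% of its own training set, although no tree misclassifies more than half.

One might hope that another way of weighting leaves by their confidence does better. None matches majority voting.

**Theorem 5.4.** *The bound $2\epsilon$ for majority voting is sharp for completely random forests, in the sense of Theorem 5.3(b). If a vote is not a multiple of $\operatorname{sgn}$, then for every sufficiently large $h$ its error exceeds twice the average tree error on some dataset.*

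The difference is larger when the labels are noisy. The *excess error* of a classifier is its error minus the Bayes error.

**Theorem 5.5.** *Suppose the trees have average excess error $r\le c^2/4\approx0.043$. Majority voting has excess error at most $2r$. Threshold averaging has excess error at most*
$$\sqrt r-(\sqrt2-1)\,r.$$
*For every $0<r\le c^2/4$, completely random forests of large height come arbitrarily close to this pair of values.*

The constant $\kappa$ does not depend on the number of classes. With more than two classes, a tree predicts the most frequent class in the leaf, and the forest predicts the class of largest average frequency.

**Theorem 5.6.** *For any finite number of classes, averaging has error at most $\kappa\epsilon$.*

### 5.2 Differentially-private setting

Algorithm 2 is $\eta$-differentially-private. Its trees do not depend on the data, and one point changes exactly $k$ counts by one each, so Section 3.1 applies.

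**Theorem 5.7.** *Run Algorithm 2 with threshold averaging on $n$ points, with any $k\ge1$. Its expected empirical error is at most*
$$F(\epsilon)+\frac{24\cdot2^hk}{\eta n},$$
*where $\epsilon$ is the average tree error of $M$ on the training set. If the points are independent samples from $\mathcal D$, its expected generalization error is at most*
$$F(\epsilon)+\frac{24\cdot2^hk}{\eta n}+17\sqrt{\frac{2^h}{n}},$$
*where $\epsilon$ now refers to $\mathcal D$. In neither bound can $F$ be replaced by a continuous function that is smaller at some point.*

**Remark.** The algorithm of [1] assigns a uniformly random frequency to a leaf whenever one of its noisy counts is negative. This discards half of the pure leaves, however large they are.

For example, take $h=1$, with $0.9n$ positive copies of $00000$ and $0.1n$ negative copies of $11100$. Every point is classified correctly by at least $3/5$ of the trees. Theorem 5.6 of [1] therefore asserts zero empirical error with high probability when $k=C\log n$, for large $C$ and fixed $\eta$. But the private trees vote correctly on the negative points independently, each with probability at most $\frac35\cdot\frac34+o(1)<\frac12$. With probability tending to one, majority voting has error at least $0.1$, whereas $2\epsilon=0.08$. That theorem thus requires a different treatment of negative counts, which is why we clip them.

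## 6 Numerical comparison

The table evaluates the bounds. The last row is the bound of [1] for probabilistic averaging, which is attained when all points have the same attributes.

| Average tree error $\epsilon$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|---|
| Threshold averaging, bound of [1] | 0.190 | 0.360 | 0.640 | 0.840 | 0.960 |
| Threshold averaging, exact worst case | 0.125 | 0.248 | 0.484 | 0.703 | 0.891 |
| Majority voting, exact worst case | 0.100 | 0.200 | 0.400 | 0.600 | 0.800 |
| Probabilistic averaging, exact worst case | 0.095 | 0.180 | 0.320 | 0.420 | 0.480 |

## 7 Conclusions

The worst case of each of the three rules is now known as a function of the average tree error. Majority voting has a strictly better guarantee than every other vote, and its advantage over threshold averaging is unbounded when measured by the ratio of excess errors. These are worst-case statements, and they do not conflict with the good performance of averaging on benchmarks. Our extremal datasets use large heights and exponentially many attributes. We have not determined the worst case at a fixed height.

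---

# Supplementary Material

## 8 Empirical and generalization errors

### 8.1 Preliminaries

We first prove the two technical results. We use the identities $1-c^2=2c$ and $1-c=\sqrt2c$.

**Proof of Theorem 5.1.** Let $C$ be the event $Y\,\mathbb E_T\hat U>0$. Put
$$A=\mathbb P(C),\qquad \Delta=\mathbb E|\hat U-U|,\qquad v=|U|,\qquad g=\mathbb P(C\text{ and }YU>0\mid T,l).$$
The majority label has frequency $(1+v)/2$ in its leaf. Hence $0\le g\le(1+v)/2$, and clearly $\mathbb Eg\le A$.

The event $C$ depends only on $(X,Y)$, so averaging over $T$ first gives $\mathbb E[Y\hat U\mathbf 1_{C^c}]\le0$. Since $U=\mathbb E[Y\mid T,l]$,
$$\mathbb Ev^2=\mathbb E[YU]=\mathbb E[YU\mathbf 1_C]+\mathbb E[YU\mathbf 1_{C^c}]\le\mathbb E[vg]+\Delta. \tag{2}$$

Let $s$ solve (1), and put $\beta=c^2(1+2\sqrt2s)$. In every leaf,
$$(v-cs)^2+g(\beta-v)\ge0. \tag{3}$$
Indeed, the left side is affine in $g$. It is a square at $g=0$, and at $g=(1+v)/2$ it equals $\frac12\big(v-c(1+\sqrt2s)\big)^2$.

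Take expectations in (3), and apply (2) and then (1):
$$\beta A+\Delta\ \ge\ 2cs\,\mathbb Ev-c^2s^2\ =\ c^2s^2(1+2\sqrt2s)\ =\ \beta s^2.$$
Since $\beta\ge c^2>1/6$, we obtain $1-A\le F(\epsilon)+6\Delta$. ∎

**Proof of Theorem 5.2.** A point will be a noisy codeword of a linear code whose dimension is slightly below $h$. A path that meets no noise can decode the point's bit. A path that meets any noise sees almost uniform answers.

*Construction.* Let $w=\lfloor\frac13\log_2h\rfloor$ and $N=h^3$. The attributes are the pairs $(a,j)\in\mathbb F_2^{h-w}\times\{1,\dots,N\}$. Put $\rho_i=\min\{\frac12,1-q_i^{1/h}\}$.

To generate a point, draw its type $I$ from $\mu$. Draw $z\in\mathbb F_2^{h-w}$ uniformly subject to $z_1=b_I$, and draw independent Bernoulli$(\rho_I)$ bits $\xi_1,\dots,\xi_N$. Set
$$X_{a,j}=\langle a,z\rangle+\xi_j\pmod2,\qquad Y=y_I.$$

Whatever the point, the $h$ attributes on its path in a completely random tree are independent and uniform. Record them as a uniform matrix $H\in\mathbb F_2^{h\times(h-w)}$ and a uniform list $J=(j_1,\dots,j_h)$. The pair $(H,J)$ is independent of $(I,z,\xi)$. The answers along the path are
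$$V=Hz+\zeta,\qquad \zeta=(\xi_{j_1},\dots,\xi_{j_h}).$$
The leaf consists of all points that give these answers. Thus $U=\mathbb E[Y\mid O]$, where $O=(H,J,V)$. Define $\Sigma_h=b_I$ if $\zeta=0$, and $\Sigma_h=*$ otherwise.

*Step 1: comparison with an ideal law.* In the ideal law, $(I,\Sigma)$ follows the erasure model, and $(H,J)$ is uniform and independent of it. If $\Sigma=*$, then $V$ is independent and uniform. Otherwise $V=Hz$, with $z$ uniform subject to $z_1=\Sigma$. We claim that $(I,\Sigma_h,O)$ is within $o(1)$ of this law in total variation.

The entries of $J$ are distinct with probability at least $1-1/(2h)$. Condition on such a $J$ and on $I=i$. The bits of $\zeta$ are then independent, and
$$\mathbb P(\zeta=0)=\max\{q_i,2^{-h}\}\to q_i.$$
Given $\zeta=0$, the pair $(H,V)$ has exactly the ideal law.

Now condition on $\zeta\ne0$. Since $\rho_i\le\frac12$, the $h$ unit vectors are equally likely, and no other value is more likely. Every value of $\zeta$ therefore has probability at most $1/h$. Let $(z',\zeta')$ be an independent copy of $(z,\zeta)$ under the same conditioning. When $z\ne z'$, the vector $H(z+z')$ is uniform. Hence
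$$\mathbb P(Hz+\zeta=Hz'+\zeta')\le2^{-h}+\frac{2^{-(h-w-1)}}h.$$
By Cauchy–Schwarz, the total variation distance of $(H,V)$ from uniform is at most
$$\tfrac12\sqrt{2^h\,\mathbb P(Hz+\zeta=Hz'+\zeta')-1}\ \le\ \tfrac12\sqrt{2^{w+1}/h}\ \to\ 0.$$
This proves the claim.

*Step 2: the leaf determines the signal.* If the equation $Hx=V$ has exactly one solution, let $\hat\Sigma(O)$ be its first coordinate. Otherwise let $\hat\Sigma(O)=*$.

The matrix $H$ has a nonzero kernel with probability at most $2^{-w}$. An independent uniform vector lies in its range with probability at most $2^{-w}$. So under the ideal law, $\hat\Sigma\ne\Sigma$ with probability at most $2^{-w}$. By Step 1, $\mathbb P(\hat\Sigma\ne\Sigma_h)\to0$ under the true law.

*Step 3: the leaf values.* Let $\phi(O)=\operatorname{sgn}(U-u(\hat\Sigma))$, extended by zero to values of $O$ that cannot occur. Then
$$\mathbb E|U-u(\hat\Sigma)|=\mathbb E\big[\phi(O)(Y-u(\hat\Sigma))\big]=\mathbb E_{\rm ideal}\big[\phi(O)(Y-u(\Sigma))\big]+o(1).$$
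The ideal expectation is zero, because there $O$ is independent of $Y$ given $\Sigma$. Together with Step 2, this gives $\mathbb E|U-u(\Sigma_h)|\to0$. Assertion 2 follows.

*Step 4: the margins.* The vote is bounded, and it is continuous at each value of $u$. Hence
$$\mathbb E\big|\psi(U)-\psi(u(\Sigma_h))\big|\to0. \tag{4}$$
Given $(I,z,\xi)$, the probability over the tree that $\Sigma_h=b_I$ is $(1-\bar\xi)^h$, where $\bar\xi$ is the mean of the $\xi_j$. Moreover,
$$\mathbb E\big|(1-\bar\xi)^h-(1-\rho_I)^h\big|\le h\,\mathbb E|\bar\xi-\rho_I|\le\frac h{2\sqrt N}\to0,$$
and $(1-\rho_i)^h\to q_i$. Taking conditional expectations given $(I,z,\xi)$ inside (4) proves assertion 3.

Finally, round the $\mu_i$ and $\rho_i$ to rationals within $2^{-h}$, keeping $\sum_i\mu_i=1$ and $\rho_i\le\frac12$, and leaving rational $\rho_i$ unchanged. None of the limits is affected. The distribution now has finite support and rational probabilities, so it is a dataset, and assertion 1 holds. ∎

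### 8.2 Majority voting and threshold averaging setting: empirical error

One family of erasure models gives the lower bounds for all votes.

**Lemma 8.1.** *Fix a vote $\psi$ and $v_1,v_2\in(0,1)$. Define $\omega\in(0,1)$ by*
$$(1-\omega)\,v_1\psi(v_1)=\omega\,\frac{1-v_2}2\,\psi(v_2). \tag{5}$$
*For every $\delta>0$ and all large $h$, there is a dataset on which the completely random forest has*
$$\big|(1-2\epsilon)-(1-\omega)v_1-\omega v_2\big|\le\delta,\qquad\Big|A-\omega\frac{1+v_2}2\Big|\le\delta,$$
*where $A$ is the accuracy of the vote. The second estimate also holds for the expected accuracy of $k\ge k_0$ independent trees, with $k_0$ independent of $h$.*

**Proof.** Let $\pi=\psi(v_1)/(\psi(v_1)+\psi(v_2))$, and let $\tau\ge0$ be small. Use four types:

| Type $i$ | $y_i$ | $b_i$ | $q_i$ |
|---|---|---|---|
| 1 | $+1$ | 0 | $\frac12-\tau$ |
| 2 | $-1$ | 0 | $\frac12+\tau$ |
| 3 | $-1$ | 1 | $\pi+\tau$ |
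| 4 | $+1$ | 1 | $1$ |

Put $R_j=(1+v_j)/(1-v_j)$. Choose masses with sum one such that
$$\mu_1q_1=R_1\mu_2q_2,\qquad \mu_2(1-q_2)+\mu_3(1-q_3)=R_1\mu_1(1-q_1),\qquad \mu_4=R_2\mu_3q_3.$$
These equations determine $\mu_2,\mu_3,\mu_4$ in turn from $\mu_1$, continuously in $\tau$. At $\tau=0$ they give $\mu_3(1-\pi)=\mu_1(R_1-1/R_1)/2>0$, so all masses are positive for small $\tau$.

The three equations say that $u(0)=v_1$, $u(*)=-v_1$ and $u(1)=v_2$. The margins are therefore
$$\gamma_1=\gamma_2=-2\tau\psi(v_1),\qquad\gamma_3=-\tau\big(\psi(v_1)+\psi(v_2)\big),\qquad\gamma_4=\psi(v_2).$$
Writing $\omega_\tau=\mathbb P(\Sigma=1)$, we also have
$$\mu_4=\omega_\tau\frac{1+v_2}2,\qquad\mathbb E|u(\Sigma)|=(1-\omega_\tau)v_1+\omega_\tau v_2.$$
At $\tau=0$, the identity $\sum_i\mu_i\gamma_i=\mathbb E[u(\Sigma)\psi(u(\Sigma))]$ reads
$$\omega_0\frac{1+v_2}2\psi(v_2)=(1-\omega_0)v_1\psi(v_1)+\omega_0v_2\psi(v_2).$$
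This is (5), so $\omega_\tau\to\omega$ as $\tau\to0$.

Fix a sufficiently small $\tau>0$ and apply Theorem 5.2. All but $o(1)$ of the points have margin within $\frac12\min_i|\gamma_i|$ of the margin of their type. Only type 4 has positive margin, so the accuracy tends to $\mu_4$.

For these points, Hoeffding's inequality shows that the margin over $k$ independent trees has the same strict sign, except with probability exponentially small in $k$. This estimate is uniform in $h$. ∎

**Proof of Theorem 5.3.** Part (a) is Theorem 5.1 with $\hat U=U$, together with the concavity of $F$.

For part (b), let $s\in(0,1)$ solve (1). Apply Lemma 8.1 with $\psi(u)=u$ and the two values at which (3) is tight:
$$v_1=cs,\qquad v_2=c(1+\sqrt2s).$$
They satisfy
$$1-v_2=\sqrt2c(1-s),\qquad1+v_2=\sqrt2(1+cs),\qquad v_2-v_1=c(1+cs).$$
The solution of (5) is
$$\omega=\frac{\sqrt2s^2}{1+cs},\qquad1-\omega=\frac{(1-s)(1+\sqrt2s)}{1+cs}.$$
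Consequently
$$(1-\omega)v_1+\omega v_2=cs+\sqrt2cs^2=1-2\epsilon,\qquad\omega\frac{1+v_2}2=s^2=1-F(\epsilon).\qquad∎$$

**Proof of Theorem 5.4.** For majority voting, take $v_1=v_2=1-2\epsilon$ in Lemma 8.1. More generally, as $\delta\to0$ in that lemma, the error minus twice the average tree error tends to
$$(1-\omega)v_1-\omega\frac{1-v_2}2=(1-\omega)v_1\Big(1-\frac{\psi(v_1)}{\psi(v_2)}\Big),$$
by (5). This is zero for majority voting, which proves sharpness. If $\psi$ is not a multiple of $\operatorname{sgn}$, continuity gives $v_1,v_2\in(0,1)$ with $\psi(v_1)<\psi(v_2)$, and the limit is positive. ∎

**Proof of Theorem 5.6.** Let $\lambda=\kappa-1$. Expanding both sides verifies the identity
$$\kappa p-1+\lambda(1-2p)^2=\lambda(1-2p-c)^2\ge0. \tag{6}$$
Write $\theta_j$ for the frequency of class $j$ in the leaf. If a point of class $y$ is misclassified, then $\mathbb E_T(\theta_y-\max_{j\ne y}\theta_j)\le0$. The error is therefore at most
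$$\mathbb E\Big(1-\lambda\big(\theta_y-\max_{j\ne y}\theta_j\big)\Big)_+.$$

Fix a leaf, order its frequencies as $\theta_1\ge\theta_2\ge\cdots$, and put $p=1-\theta_1$. The conditional expectation in this leaf is
$$G=\theta_1\big(1-\lambda(\theta_1-\theta_2)\big)_++\sum_{j\ge2}\theta_j\big(1+\lambda(\theta_1-\theta_j)\big).$$
Since $\mathbb Ep=\epsilon$, it suffices to show that $G\le\kappa p$. If the first term vanishes, then $G\le(1+\lambda)p=\kappa p$. Otherwise
$$G\le1+\lambda\big[\theta_1(p-\theta_1)+\theta_2(\theta_1-\theta_2)\big].$$

If $p\le\frac13$, then $\theta_2\le p\le\theta_1/2$. The bracket is at most $-(1-2p)^2$, and (6) applies.

If $p\ge\frac13$, use $\theta_2(\theta_1-\theta_2)\le\theta_1^2/4$ to get $G\le1+\lambda(1-p)(7p-3)/4$. This bound is concave in $p$. At $p=\frac13$ it equals $1-\lambda/9$, which is at most $\kappa/3$ by (6), and its slope there is $4\lambda/3<\kappa$. It therefore stays below $\kappa p$. ∎

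### 8.3 Excess error

**Proof of Theorem 5.5.** Let $f(X)=\mathbb E[Y\mid X]$. The excess error of a classifier is the expectation of $|f|$ over the set where it disagrees with the sign of $f$. Also $2r=\mathbb E|f|-\mathbb E|U|$.

For any vote and any $\lambda>0$, Jensen's inequality bounds the excess error by
$$\mathbb E\Big[|f|\big(1-\lambda\operatorname{sgn}(f)\,\psi(U)\big)_+\Big]. \tag{7}$$
For majority voting and $\lambda=1$, this equals $\mathbb E|f|-\mathbb E|U|=2r$.

*Upper bound for threshold averaging.* Fix a leaf. By symmetry, assume $U=v\ge0$. Let $d$ be the conditional mean of the negative part of $f$. The positive part has conditional mean $d+v$, so $2d+v\le1$ and $\mathbb Ed=r$. The leaf contributes
$$G=d(1+\lambda v)+(d+v)(1-\lambda v)_+$$
to (7). Suppose $\lambda\ge1+\sqrt2$, so that $\lambda-c\ge2$. If $\lambda v\le1$, then
$$G=2d+v-\lambda v^2\le(\lambda-c)d+\frac1{4\lambda}.$$
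If $\lambda v>1$, then $v\le1-2d$ gives
$$G\le(\lambda-c)d+\sqrt2d-2\lambda d^2\le(\lambda-c)d+\frac1{4\lambda}.$$
Average over leaves and take $\lambda=1/(2\sqrt r)$, which is allowed since $r\le c^2/4$. This gives $\sqrt r-cr$. If $r=0$, let $\lambda\to\infty$.

*Lower bound.* Put $t=\sqrt r$ and $\mu_0=(1-\sqrt2t)(1-t)$. Take the following erasure model, in which every bit equals 1. The masses sum to one.

| Type $i$ | $y_i$ | $\mu_i$ | $q_i$ |
|---|---|---|---|
| 1 | $-1$ | $t-ct^2$ | $t/(1-ct)$ |
| 2 | $+1$ | $\sqrt2t-t^2$ | 1 |
| 3 | $+1$ | $\mu_0/2$ | 0 |
| 4 | $-1$ | $\mu_0/2$ | 0 |

Here $\mathbb P(\Sigma=1)=\sqrt2t$, $u(1)=1-\sqrt2t$ and $u(*)=-t$. It follows that $\gamma_1=0$ and
$$\tfrac12\big(1-\mathbb E|u(\Sigma)|\big)=t^2+\mu_0/2.$$
Increase the masses of types 3 and 4 equally by an arbitrarily small amount, and renormalize. This leaves $u(1)$ unchanged and decreases $|u(*)|$, so $\gamma_1$ becomes negative. Apply the construction of Theorem 5.2. In what follows, limits are taken as $h\to\infty$ and then as the perturbation vanishes.

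Types 3 and 4 have the same distribution of attributes and opposite labels, so every classifier errs on half of their mass in the limit. Types 1 and 2 are told apart with probability tending to one by testing whether some attribute $(0,j)$ equals 1. Indeed, $\xi=0$ always for type 2, while for type 1 it has probability $(1-\rho_1)^N\to0$. The Bayes error therefore tends to $\mu_0/2$, and the average excess error of the trees tends to $t^2=r$.

Threshold averaging also misclassifies almost all of type 1. Its excess error is therefore at least $t-ct^2=\sqrt r-cr$ in the limit. ∎

### 8.4 Differential privacy and generalization error

**Proof of Theorem 5.7.** Let $\mathcal D$ be the training set for the first claim, and the underlying distribution for the second. For a leaf $l$, let $p_l^\pm=\mathbb P(X\in l,\,Y=\pm1)$ and $p_l=p_l^++p_l^-$. Even when both clipped counts vanish,
$$np_l(\hat U-U)=(np_l-\tilde n_l^+-\tilde n_l^-)\hat U+(\tilde n_l^+-np_l^+)-(\tilde n_l^--np_l^-).$$
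Since $|\hat U|\le1$,
$$p_l|\hat U-U|\le\frac2n\sum_\pm|\tilde n_l^\pm-np_l^\pm|.$$

Clipping does not increase the distance to a nonnegative number. For the empirical error, each absolute value on the right thus has expectation at most $k/\eta$. For the generalization error, binomial fluctuation adds at most $\sqrt{np_l^\pm}$. Sum over the $2^{h+1}$ counts of a tree and use Cauchy–Schwarz. In the two cases, the expected value of $\sum_lp_l|\hat U-U|$ is at most
$$\frac{2^{h+2}k}{\eta n}\qquad\text{and}\qquad\frac{2^{h+2}k}{\eta n}+\sqrt{\frac{2^{h+3}}n}.$$

Now condition on the trees, the sample and the noise, and apply Theorem 5.1 to the uniform distribution on the $k$ trees. Their average error $\epsilon_k$, computed with the true leaf frequencies, has expectation $\epsilon$. By concavity, $\mathbb EF(\epsilon_k)\le F(\epsilon)$. Both bounds follow, since $6\sqrt8<17$.

For sharpness, fix $h$, $k$ and a dataset from Theorem 5.3(b), and let $n\to\infty$ by replicating this dataset or by sampling from it. The additive terms vanish, and $\hat U\to U$ in probability in every leaf of positive mass. The errors counted in Lemma 8.1 have strictly negative margin, so they persist. ∎
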